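# Tight Sample Complexity of Gradient Perturbation for Private PCA in the Spiked Covariance Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how far gradient perturbation methods for private Principal Component Analysis (PCA), such as DP-SPCA and DP-VRPCA of Shang et al. [2021], can be improved. We allow any algorithm that adaptively evaluates bounded functions on a secretly sampled record, or averages them over all records, and adds Gaussian noise. We assume a fixed noise schedule, a composed privacy budget $\rho$ below a small constant, and a noise multiplier of order at least $\sqrt{\log n}$ on single-record terms. For $n$ records from $\mathcal N(0,I_d+\beta\theta\theta^\top)$ with $\beta\le1/4$, we prove that squared sine error $\alpha\le 1/2$ requires
$$n=\Omega\Big(\frac{d}{\beta^2\alpha}+\frac{d}{\beta\sqrt\rho}\sqrt{\frac1\alpha+\log d}\Big).$$
A clipped power method matches this bound when $\beta$ is known and $n\le e^d$. At constant $\alpha$ and $\beta$, gradient perturbation therefore needs a factor of order $\sqrt{\log d}$ more records than the exponential mechanism. The lower bound permits unlimited reuse of the records, which we handle with log-concave polynomials.

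## 1 INTRODUCTION

PCA is often the first computation applied to a high-dimensional dataset, and such datasets often describe people. When the leading eigenvalue is well separated, $O(d)$ Gaussian records suffice to locate the leading eigenvector in $\mathbb R^d$. This remains true under differential privacy (DP) if one runs the exponential mechanism over a net of directions. Scalable methods instead take many noisy gradient steps, and their known sample bounds exceed $d$ by at least logarithmic factors.

### 1.1 GRADIENT PERTURBATION FOR PCA

Shang et al. [2021] proposed two such methods. DP-SPCA perturbs the gradient of one random record. DP-VRPCA adds a full-gradient correction to reduce variance, and its stated error bound carries a logarithmic factor. The authors suggest acceleration and Laplacian smoothing as further improvements. One could also change the loss, clip the gradients, or iterate on a block of vectors. We prove one lower bound that covers all these changes.

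The main obstacle is that these methods reuse their records. The noise added to an average can be as small as $1/(n\sqrt\rho)$, far below the sampling error $1/\sqrt n$. The answers therefore cannot be treated as population averages with independent noise, and later queries can adapt to the particular sample.

**Table 1:** The privacy term in the sample complexity, for spike $\beta$ and squared sine error $\alpha$. For Gaussian noise, $\rho$ corresponds to $\epsilon^2/\log(1/\delta)$ up to constants.

| Algorithms | Bound | Privacy |
|---|---|---|
| Input perturbation [Dwork et al., 2014] | $\tilde O\big(d^{3/2}/(\beta\epsilon\sqrt\alpha)\big)$ | $(\epsilon,\delta)$ |
| Private Oja [Gu et al., 2026] | $\tilde O\big(d/(\beta\epsilon\sqrt\alpha)\big)$ | $(\epsilon,\delta)$ |
| All private algorithms [Liu et al., 2022, Feldman et al., 2026] | $\Omega\big(d/(\beta\epsilon\sqrt\alpha)\big)$ | $(\epsilon,\delta)$, small $\delta$ |
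| Gradient perturbation (Theorems 1 and 3) | $\Theta\big(d\sqrt{1/\alpha+\log d}\,/(\beta\sqrt\rho)\big)$ | budget $\rho$ |

### 1.2 OUR MAIN CONTRIBUTIONS

We prove the following under the two assumptions of Section 3.3.

- Every gradient perturbation algorithm needs $\Omega(d\sqrt{\log d}/(\beta\sqrt\rho))$ records to get within $45^\circ$ of the leading eigenvector. Memory, running time, query dimension and the number of passes are unrestricted.
- A clipped power method matches our full lower bound in $d,\alpha,\beta$ and $\rho$, for known $\beta$ and $n\le e^d$.
- To handle data reuse, we reveal additional noisy sums that make the likelihood of the transcript log-concave in the data distribution.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states and compares the results, and Section 5 concludes. The proofs are in the Supplementary Materials.

## 2 RELATED WORK

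### 2.1 DIFFERENTIALLY PRIVATE PCA

The classical methods are the exponential mechanism [Chaudhuri et al., 2012], input perturbation [Dwork et al., 2014] and the noisy power method [Hardt and Price, 2014]. Liu et al. [2022] showed that gradient methods can work with $\tilde O(d)$ Gaussian records. Gu et al. [2026] and Ene and Nguyen [2026] obtained gap-free guarantees from clipped iterations that reuse the whole dataset. Gu et al. leave open the removal of their polylogarithmic overhead.

The lower bounds of Liu et al. [2022], Cai et al. [2024] and Feldman et al. [2026] apply to all private algorithms. They cannot contain our $\log d$ term, because the exponential mechanism avoids it.

### 2.2 LOWER BOUNDS FOR ITERATIVE METHODS

The idea that the overlap with a hidden direction grows at most geometrically appears in lower bounds for matrix-vector queries [Simchowitz et al., 2018] and adaptive sensing [Kacham and Woodruff, 2023]. Rajaraman et al. [2024] use a related recursion for bandits. These works count queries or rounds, rather than records under a privacy budget. Menart and Nikolov [2025] bound the number of private gradient queries in convex optimization. Abbe et al. [2021] compare gradient descent on a reused sample with statistical queries, and their characterization leaves out precisions between $1/n$ and about $1/\sqrt n$.

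Our proof tracks Fisher information, as Barnes et al. [2020] do for local privacy. Its log-concavity input comes from Brändén and Huh [2020], and the finite version that we need also appears in Lee and Seo [2026, Lemma 2.7]. Kondratiev et al. [2013] used the same positive-definiteness condition to obtain spectral gaps for point processes. The new step here is to create this structure from an arbitrary private transcript and use it to control data reuse.

## 3 PRELIMINARIES AND DEFINITIONS

### 3.1 NOTATIONS

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\gamma=\mathcal N(0,I_d)$, and $\|g\|_2$ for the norm in $L^2(\gamma)$. Integrals with no stated measure are against $\gamma$. The map $\mathrm{clip}_\kappa$ projects onto $[-\kappa,\kappa]$. Gradients in $\theta$ are taken on the unit sphere.

### 3.2 PROBLEM SETUP

The records $x_1,\dots,x_n$, $n\ge2$, are independent draws from $P_\theta=\mathcal N(0,I_d+\beta\theta\theta^\top)$, where $\theta$ is an unknown unit vector. An algorithm is *$\alpha$-accurate* if, for every $\theta$, its output $v$ satisfies $\sin^2\angle(v,\theta)\le\alpha$ with probability at least $2/3$.

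**Definition 1 (Gradient Perturbation).** *Fix $T$ and numbers $a_t,b_t\ge0$. At step $t=1,\dots,T$, the algorithm uses its earlier observations and its own randomness to choose maps $\phi_t,\psi_t$ from $\mathbb R^d$ to a Euclidean space, with $\sup_x\|\phi_t(x)\|\le a_t$ and $\sup_x\|\psi_t(x)\|\le b_t$. It observes*
$$y_t=\phi_t(x_{i_t})+\frac1n\sum_{i=1}^n\psi_t(x_i)+z_t. \tag{1}$$
*Here $z_t\sim\mathcal N(0,I)$ and the uniform index $i_t$ are drawn afresh and are not revealed. The algorithm has no other access to the data. Its budget is*
$$\rho=\frac1{n^2}\sum_{t=1}^T(a_t^2+b_t^2).$$

The noise is normalized to one, so only the ratio of clipping norm to noise level is fixed in advance.

### 3.3 SOME ASSUMPTIONS

Below, $c_0$ is a sufficiently small absolute constant and $d_0$ a sufficiently large one.

**Assumption 1 (Problem Parameters).** *$d\ge d_0$, $0<\beta\le1/4$ and $0<\alpha\le1/2$.*

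**Assumption 2 (Noise Level).** *$0<\rho\le c_0$, and $a_t^2\le c_0/\log n$ for every $t$.*

The condition on $a_t$ is empty for full-batch methods. Section 4.3 verifies it for DP-SPCA and DP-VRPCA.

### 3.4 DIFFERENTIAL PRIVACY

**Definition 2 (zCDP [Bun and Steinke, 2016]).** *An algorithm is $r$-zCDP if, for datasets differing in one record and every $q>1$, its output distributions have order-$q$ Rényi divergence at most $qr$.*

Such an algorithm is $(r+2\sqrt{r\log(1/\delta)},\delta)$-DP, and an $(\epsilon,0)$-DP algorithm is $\epsilon^2/2$-zCDP. Adding unit Gaussian noise to a query of sensitivity $\Delta$ is $\Delta^2/2$-zCDP, and these parameters add under composition.

Up to constants, $\rho$ is the quantity charged by composition with amplification by sampling [Abadi et al., 2016]. Our lower bound is in terms of $\rho$. It does not address analyses that charge less because the iterates are hidden or the batches are disjoint.

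## 4 TIGHT BOUNDS FOR GRADIENT PERTURBATION

### 4.1 LOWER BOUND VIA LOG-CONCAVITY

We first reduce (1) to noisy sums over a Poisson number of records. Given such sums, two records $x,y$ interact in the posterior through a factor $e^{-K(x,y)}$, where $K$ is the Gram kernel of the queries. If we also reveal noisy sums of all monomials in the queries, this factor becomes $1-K(x,y)$. The following lemma then applies.

**Lemma 1.** *Let $h$ be bounded, and let $K$ be a positive semidefinite kernel with $K(x,x)\le1/2$. Then*
$$Z(z)=\sum_{m\ge0}\frac1{m!}\int\prod_{i\le m}e^{h(x_i)}\prod_{i<j\le m}\big(1-K(x_i,x_j)\big)\,dz^{\otimes m} \tag{2}$$
*is finite and log-concave on the cone of finite positive measures $z$.*

We use the lemma twice. It shows that posterior correlations between records cannot speed up learning. It also shows that what the transcript says about one record hardly depends on $\theta$ until $\theta$ has been found. Together, these facts limit Fisher information to geometric growth.

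**Theorem 1 (Lower Bound for Gradient Perturbation).** *Under Assumptions 1 and 2, every $\alpha$-accurate gradient perturbation algorithm satisfies*
$$n\ge c\Big(\frac d{\beta^2\alpha}+\frac d{\beta\sqrt\rho}\sqrt{\frac1\alpha+\log d}\Big). \tag{3}$$
*If it takes $T$ steps, it also satisfies*
$$\rho n^2\ge c\,\frac{d^2}{\beta^2}\,T\big((cd)^{1/T}-1\big). \tag{4}$$
*Both bounds hold even if $\beta$ is known.*

**Remark 1.** *For fixed $T$ and large $d$, (4) gives $n=\Omega(d^{1+1/(2T)}/(\beta\sqrt\rho))$. At $T=1$ this is the $d^{3/2}$ cost of input perturbation. We do not claim that (4) is tight for every $T$.*

### 4.2 MATCHING UPPER BOUND VIA A CLIPPED POWER METHOD

Algorithm 1 is a variant of the noisy power method of Hardt and Price [2014]. It clips inner products at a large absolute constant $\kappa$, and subtracts the mean that the query would have without a spike. The noise stays constant while the iterate searches for $\theta$, and is then halved at each step. Put
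$$g_v(x)=x\,\mathrm{clip}_\kappa(\langle x,v\rangle)\,\mathbf 1\{\|x\|\le4\sqrt d\},\qquad w(s)=\Pr\big(|\mathcal N(0,s)|\le\kappa\big).$$

> **Algorithm 1** Clipped power method
>
> **Input:** Records $x_1,\dots,x_n$, spike $\beta$, accuracy $\alpha$.
>
> **Initialize:** $v_0=0$, $\eta=1/100$, $T_1=\lceil\log d\rceil+10$, $T=T_1+\lceil\log_2\alpha^{-1/2}\rceil$.
>
> 1. **for** $t=1,\dots,T$ **do**
> 2. &emsp; Set $s_t=\eta\,2^{-\max(t-T_1,0)}$ and draw $\zeta_t\sim\mathcal N(0,s_t^2I_d/d)$;
> 3. &emsp; $v_t'=\frac4\beta\big(\frac1n\sum_ig_{v_{t-1}}(x_i)-w(\|v_{t-1}\|^2)v_{t-1}\big)+\zeta_t$;
> 4. &emsp; $v_t=v_t'/\max(1,\|v_t'\|)$;
> 5. **end for**
>
> **Output:** $v_T/\|v_T\|$.

**Theorem 2 (Privacy Guarantee for Algorithm 1).** *Under Assumption 1, if $n\ge Cd\sqrt{1/\alpha+\log d}/(\beta\sqrt\rho)$, then Algorithm 1 satisfies Definition 1 with $a_t=0$ and budget at most $\rho$. It is $2\rho$-zCDP on all datasets.*

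**Theorem 3 (Utility Guarantee for Algorithm 1).** *Under Assumption 1, if $Cd/(\beta^2\alpha)\le n\le e^d$, then Algorithm 1 is $\alpha$-accurate.*

**Remark 2.** *Above a threshold of order $d/\beta^2+d\sqrt{\log d}/(\beta\sqrt\rho)$, and for $n\le e^d$, the best error in our model is $\Theta\big(d/(\beta^2n)+d^2/(\beta^2n^2\rho)\big)$. Thus the logarithm can be removed from the error rate, but not from the threshold.*

### 4.3 COMPARISON WITH RELATED WORK

**DP-SPCA and DP-VRPCA.** Consider their rank-one versions, applied after any fixed map of each record into the unit ball. Let $T$ count all inner iterations and let $G$ bound the gradients. Both methods use noise variance $\lambda^2\ge G^2T\log(1/\delta)/(n^2\epsilon^2)$. Their privacy statements assume $T\ge\epsilon n^2$ [Shang et al., 2021, Lemma 1 and Theorem 3]. Dividing a perturbed gradient by $\lambda$ gives (1) with $a_t\le2G/\lambda$ and $b_t\le G/\lambda$. Hence
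$$\rho\le\frac{5\epsilon^2}{\log(1/\delta)},\qquad a_t^2\le\frac{4\epsilon}{\log(1/\delta)}.$$

**Corollary 1.** *Suppose that Assumption 1 holds, $\epsilon\le c$, $\delta\le1/n$ and $T\ge\epsilon n^2$. To be $1/2$-accurate, either method needs $n\ge cd\sqrt{\log d\,\log(1/\delta)}/(\beta\epsilon)$. This remains true with any step sizes, momentum, or smoothing of the perturbed gradients.*

In particular, the constant in the $\tilde O(d/(n^2\epsilon^2))$ bound of Shang et al. [2021, Theorem 4] must depend on the spectrum. Take $\beta=1/4$, a small constant $\epsilon$, $\delta=d^{-2}$ and $n=\lfloor cd\log d\rfloor$, and divide the records by $4\sqrt d$. With high probability they lie in the unit ball, and the empirical eigenvector is within angle $o(1)$ of $\theta$. Corollary 1 then forces constant expected error for some $\theta$. That some dependence on the eigengap is needed is not new; see Chaudhuri et al. [2012] for pure DP.

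**The exponential mechanism.** The following is a standard use of private selection [McSherry and Talwar, 2007]. Take a $\sqrt\alpha/2$-net of the sphere with at most $(6/\sqrt\alpha)^d$ points. Select $v$ with probability proportional to $e^{\sqrt\rho\,S(v)}$, where $S(v)=\#\{i:|\langle x_i,v\rangle|>1\}$. This is $(2\sqrt\rho,0)$-DP, and hence $2\rho$-zCDP.

The best net point beats every point of error above $\alpha$ by $c\alpha\beta n$ in expected score. By Hoeffding's inequality and a union bound, $O(d/\beta^2+d/(\beta\sqrt\rho))$ records suffice for constant $\alpha$. For constant $\alpha$ and $\beta$, Theorem 1 is thus a $\sqrt{\log d}$ separation at equal $\rho$, unrelated to the usual factor $\sqrt{\log(1/\delta)}$.

**Gap-free PCA.** Suppose that $v$ captures a $1-\iota$ fraction of the top eigenvalue, where $\iota\le1/16$. When $\beta=4\iota$, this implies $\sin^2\angle(v,\theta)\le1/2$. The task therefore needs $\Omega(d\sqrt{\log d}/(\iota\sqrt\rho))$ records in our model. Within this model, the overhead left open by Gu et al. [2026] cannot be removed entirely.

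## 5 CONCLUSIONS

We determined, up to constants and under the stated assumptions, the sample complexity of gradient perturbation for one Gaussian spike. Variance reduction, acceleration and data reuse cannot remove its $\sqrt{\log d}$ factor. Tight bounds for several components remain open, as do general secretly sampled minibatches and single-record noise below the level of Assumption 2.

# SUPPLEMENTARY MATERIALS

## A PROOF OF THE LOWER BOUND

Write $\xi=\langle x,\theta\rangle$, $x^\perp=x-\xi\theta$ and $\beta'=\beta/(1+\beta)\le1/5$. The density of $P_\theta$ against $\gamma$, and its gradient in $\theta$, are
$$L_\theta(x)=(1+\beta)^{-1/2}e^{\beta'\xi^2/2},\qquad \sigma_\theta(x)=\beta'L_\theta(x)\,\xi\,x^\perp.$$
Note that $L_\theta\ge c$, $\int L_\theta^4\le C$ and $\int\sigma_\theta=0$.

### A.1 PROOF OF LEMMA 1

Absorb $e^h$ into $z$. Since $K$ is positive semidefinite, $|K|\le1/2$ and
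$$0<\prod_{i<j\le m}\big(1-K(x_i,x_j)\big)\le e^{-\sum_{i<j}K(x_i,x_j)}\le e^{m/4}. \tag{5}$$
Thus $Z$ is finite.

We use the following criterion [Brändén and Huh, 2020, Theorems 2.25 and 2.30]. Consider a homogeneous polynomial of degree $m\ge2$ in which every monomial of that degree has a positive coefficient. If each partial derivative of order $m-2$ has a Hessian with at most one positive eigenvalue, then the polynomial is log-concave on the positive orthant.

Add a point $*$ with $K(*,\cdot)=0$, and set
$$G_m(\nu)=\int\prod_{i<j\le m}\big(1-K(x_i,x_j)\big)\,d\nu^{\otimes m}.$$
For $\nu$ supported on a fixed finite set, this is a homogeneous polynomial in the masses, with positive coefficients. Differentiate in the masses at $x_1,\dots,x_{m-2}$. The Hessian of the result is $m!\,\Delta(\mathbf 1\mathbf 1^\top-K)\Delta$, where $\Delta$ is diagonal with entries $\prod_i(1-K(x_i,\cdot))$. It has at most one positive eigenvalue. So $G_m$ is log-concave on finitely supported measures.

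Given two general measures, replace each by its mass times the empirical distribution of a large sample from it. The integrand is bounded, so the values of $G_m$ at their convex combinations converge in probability. Hence $G_m$ is log-concave on all finite measures. Finally, $G_m(\delta_*+z/m)\to Z(z)$, because $\binom mkm^{-k}\uparrow1/k!$. ∎

### A.2 REDUCTION TO NOISY SUMS

A *sum protocol* acts on a finite multiset $X$. At step $t$ it draws fresh public coins, chooses a vector-valued map $f_t$, and observes $\sum_{x\in X}f_t(x)+\mathcal N(0,I)$. It has *costs* $\rho_t$ if, for every $x$ and every history,
$$\mathbb E_{\text{coins of step }t}\|f_t(x)\|^2\le\rho_t,\qquad\sum_t\|f_t(x)\|^2\le\tfrac12. \tag{6}$$

**Lemma 2.** *Under Assumptions 1 and 2, an $\alpha$-accurate gradient perturbation algorithm yields a sum protocol with steps $0,\dots,T$ such that:*

- *$f_0$ is constant, and $\rho_t\le C(a_t^2+b_t^2)/n^2$ for $t\ge1$;*
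- *on a Poisson process of intensity $nP_\theta$, its error is at most $\alpha$ with probability at least an absolute constant $c_1>0$.*

*Proof.* **Step 1: removing the secret index.** This step is in the spirit of the simulation of local randomizers by Kasiviswanathan et al. [2011].

The observation (1) has the law of $(y'+y'')/\sqrt2$, where $y'$ and $y''$ are its two data terms, each multiplied by $\sqrt2$ and given independent unit noise. The query $\sqrt2\psi_t/n$ produces $y''$.

To produce $y'$, put $\phi=\sqrt2\phi_t$ and $r(x,u)=\exp(\langle\phi(x),u\rangle-\|\phi(x)\|^2/2)$. Let a bar denote the average over the records. Then $y'$ has density $\bar r$ against the standard Gaussian.

Fix a smooth odd $2\pi$-periodic function $\sum_{j\ge1}\omega_j\sin js$ that equals $s$ on $[-1,1]$. Let $S=\sum_j|\omega_j|$, $\eta_0=1/(2\sqrt eS)$ and $e(x,u)=\mathrm{clip}_{\eta_0}(r(x,u)-1)$. Draw independent standard Gaussians $u,u'$, and an index $j$ with probability $|\omega_j|/S$. Query $jg/n$, where
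$$g(x)=\frac{e(x,u)-e(x,u')}{2\eta_0}\in[-1,1].$$
The answer is $Y\sim\mathcal N(j\bar g,1)$. Set $U=\mathrm{sign}(\omega_j)\sin Y$. Since $\mathbb E\sin\mathcal N(s,1)=\exp(-1/2)\sin s$,
$$\mathbb E[U\mid u,u']=2\eta_0\bar g=\bar e(u)-\bar e(u').$$
Return $u$ with probability $(1+U)/2$, and $u'$ otherwise. The result has density $1+\bar e-\mathbb E\bar e$. Its total variation distance from $y'$ is at most
$$\sup_x\mathbb E|r-1-e|\le\eta_0^{-1}\sup_x\mathbb E\big[(r-1)^2;\,|r-1|>\eta_0\big]\le Ca_t^2\exp(-c/a_t^2)\le Ca_t^2/n^2.$$
Here we used Cauchy–Schwarz, $\mathbb E(r-1)^4\le Ca_t^4$, a Gaussian tail bound, and Assumption 2. Taking $f_t=(jg/n,\sqrt2\psi_t/n)$ therefore simulates the whole algorithm within total variation $C\rho$.

**Step 2: capping each record.** Smoothness gives $\mathbb Ej^4<\infty$, and $\mathbb Eg^4\le\mathbb Eg^2\le Ca_t^2$. This gives the stated $\rho_t$. Let $\rho'=C\rho$ bound their sum.

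Set $f_t(x)=0$ whenever its value would take $\sum_{s\le t}\|f_s(x)\|^2$ above $1/4$. For a fixed record, the $\psi$ parts contribute at most $2\rho$ to this sum. The other parts have conditional means summing to at most $C\rho$, and conditional variances summing to at most $C\rho/n^2$. By Chebyshev's inequality and a union bound, some record is capped with probability at most $C\rho/n$. For small $c_0$, the capped protocol $\mathcal B$ succeeds on $P_\theta^{\otimes n}$ with probability at least $0.6$.

**Step 3: a Poisson number of records.** Let $N$ be the number of records and $k=n-N$. The constant query $f_0=10\sqrt{\rho'}\le1/2$ gives an estimate $\hat N\sim\mathcal N(N,f_0^{-2})$. Let $\hat k$ be the nonnegative integer nearest to $n-\hat N$. Run $\mathcal B$ on the records together with $\hat k$ artificial records from $\gamma$, adding the contributions of the latter ourselves.

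With probability at least $c$, both $0\le k\le\sqrt n$ and $|\hat N-N|\le1/f_0$. Condition on such values of $N$ and $\hat N$. Then $|\hat k-k|\le2/f_0$. Using $k$ artificial records instead of $\hat k$ changes the transcript of $\mathcal B$ by at most $(\hat k-k)^2\rho'/2$ in relative entropy. By Pinsker's inequality, this is at most $0.1$ in total variation.

Now compare $P_\theta^{\otimes n}$ with a random shuffle of $n-k$ real and $k$ artificial records. For independent uniform $k$-subsets $I,I'$ of $\{1,\dots,n\}$,
$$1+\chi^2=\mathbb E\Big(\int L_\theta^{-1}\Big)^{|I\cap I'|}\le\exp\frac{k^2}{32n}.$$
We used $\int L_\theta^{-1}=(1+\beta)/\sqrt{1+2\beta}\le33/32$, and bounded the hypergeometric moment generating function by the binomial one. This costs at most $0.1$ more in total variation. The conditional success probability is thus at least $0.4$. ∎

### A.3 THE AUGMENTED TRANSCRIPT

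From now on $\theta$ is uniform on the sphere, and $X$ is a Poisson process of intensity $z_\theta=nP_\theta$. We run the protocol of Lemma 2. We reveal more than it observes, and do so in continuous time, with step $t$ occupying $(t-1,t]$.

The power series of the logarithm gives
$$-\log(1-\langle v,v'\rangle)=\sum_\mu\mu(v)\mu(v').$$
Here $\mu$ runs over the nonconstant monomials, each with a suitable positive coefficient, equal to one in degree one. Write $\mu(x)$ for such a monomial in the coordinates of $(f_0(x),f_1(x),\dots)$. With independent Brownian motions $W_\mu$, define
$$Y_\mu(r)=r\sum_{x\in X}\mu(x)+W_\mu(r).$$

At the start of step $t$, reveal its coins. Suppose that the latest query occurring in $\mu$ is $f_t$, and that $\mu$ has degree $j$ in $f_t$. By time $u=t-1+s$, with $0\le s\le1$, reveal $Y_\mu$ up to $r_\mu=s^j$. The degree-one monomials reproduce the protocol's observations.

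Let $\mathcal G_u$ be the information revealed by time $u$, and let $\mathcal F_u$ also include $(\theta,X)$. Put
$$K_u(x,y)=\sum_{t'<t}\langle f_{t'}(x),f_{t'}(y)\rangle+s\langle f_t(x),f_t(y)\rangle.$$
Then $\sum_\mu r_\mu\mu(x)\mu(y)=-\log(1-K_u(x,y))$. By the Cameron–Martin formula, the transcript has the following density against its law on the empty dataset:
$$\Lambda_u(X)=\prod_ie^{h_u(x_i)}\prod_{i<j}\big(1-K_u(x_i,x_j)\big),\qquad h_u(x)=\sum_\mu\Big(\mu(x)Y_\mu(r_\mu)-\tfrac12r_\mu\mu(x)^2\Big). \tag{7}$$

The number of monomials of degree $j$ is polynomial in $j$, and by (6) their squares sum to at most $2^{-j}$. By Borel–Cantelli, the series for $h_u(x)$ almost surely converges uniformly in $(u,x)$. So $h_u$ is bounded, and continuous in $u$.

**Adding records.** Define
$$\ell_u(x)=\frac{\Lambda_u(X+x)}{\Lambda_u(X)}=\exp\sum_\mu\Big(\mu(x)W_\mu(r_\mu)-\tfrac12r_\mu\mu(x)^2\Big),$$
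$$\ell_u(x,y)=\frac{\Lambda_u(X+x+y)}{\Lambda_u(X)}=\ell_u(x)\ell_u(y)\big(1-K_u(x,y)\big). \tag{8}$$
Both are stochastic exponentials of martingales with bounded quadratic variation. They are therefore $\mathcal F$-martingales starting from one. In particular, $\mathbb E\ell_u(x)^2\le2\,\mathbb E\ell_u(x,x)=2$.

**Stopping.** The process $B_u=\mathbb E[\|\ell_u\|_2^2\mid\mathcal G_u]$ is a submartingale with initial value one and mean at most two. It is continuous, by Bayes' formula, (5), (7) and dominated convergence. Set $M=4/c_1$ and $\tau=T\wedge\inf\{u:B_u\ge M\}$. Continuity and Doob's inequality give
$$B_{u\wedge\tau}\le M,\qquad\Pr(\tau<T)\le c_1/2. \tag{9}$$

**The posterior.** Fix a stopping time $t\wedge\tau$ and omit it from the notation. Let $Z$ be (2) with the $h$ and $K$ of (7). The posterior density of $\theta$ is proportional to $Z(z_\theta)$, which is positive and $C^1$. Define
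$$p_\theta(x)=\mathbb E[\ell(x)\mid\mathcal G,\theta],\qquad p_\theta(x,y)=\mathbb E[\ell(x,y)\mid\mathcal G,\theta],\qquad\bar p(x)=\mathbb E[\ell(x)\mid\mathcal G].$$
For a fixed transcript, these functions are bounded and bounded away from zero. Indeed, $h$ is bounded, $|K|\le1/2$, and by (5) the number of records has all exponential moments under the posterior. By (9),
$$\|\bar p\|_2^2\le\mathbb E\big[\|p_\theta\|_2^2\mid\mathcal G\big]\le M. \tag{10}$$

Differentiating (2) term by term shows that the first and second variations of $Z$ at $z_\theta$ are $Z(z_\theta)p_\theta(x)$ and $Z(z_\theta)p_\theta(x,y)$. Lemma 1 therefore gives
$$\log Z(z)\le\log Z(z_\theta)+\int p_\theta\,d(z-z_\theta), \tag{11}$$
$$\iint f(x)f(y)\,p_\theta(x,y)\le\Big(\int fp_\theta\Big)^2. \tag{12}$$
Inequality (12) holds first when $f/L_\theta$ is bounded, and then for all $f\in L^1(\gamma)$ by density. Given $(\mathcal G,\theta)$, the intensity of $X$ is $p_\theta z_\theta$. Jensen's inequality thus gives, for $f\in L^1(z_\theta)$,
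$$\log Z(e^fz_\theta)\ge\log Z(z_\theta)+\int fp_\theta\,dz_\theta. \tag{13}$$

**The potential.** Let $\Xi_u=\int\sigma_\theta\ell_u$, an $\mathcal F$-martingale. Put
$$R_t=\frac1d+\frac{n^2}{d^2}\,\mathbb E\|\Xi_{t\wedge\tau}\|^2,\qquad Q_t=\frac1d+\frac1{d^2}\,\mathbb E\big[\|\nabla\log Z(z_\theta)\|^2\mid\mathcal G\big].$$
Since $\nabla\log Z(z_\theta)=n\int\sigma_\theta p_\theta=n\,\mathbb E[\Xi\mid\mathcal G,\theta]$, we have
$$\mathbb EQ_t\le R_t. \tag{14}$$
During step 0, $\ell_u$ is constant in $x$. Hence $R_0=1/d$.

### A.4 ESTIMATES ON THE SPHERE

**Lemma 3.** *Let $\theta$ have a positive $C^1$ density $\pi$ on the sphere. Put $J=\mathbb E\|\nabla\log\pi\|^2$ and $Q=1/d+J/d^2$. For every unit vector $v$ and every $g\in L^2(\gamma)$:*

(a) $\mathbb E\cot^2\angle(v,\theta)\le CQ$;

(b) $\mathbb E\|\int g\sigma_\theta\|^2\le C\beta^2\min(1,Q)\,\|g\|_2^2$;

(c) $\mathbb E\int gL_\theta\le\int g(x)\big(1+\frac\beta{2d}(\|x\|^2-d)\big)+CQ\|g\|_2$.

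*Proof.* Let $\Delta_S$ be the spherical Laplacian. Integration by parts gives
$$|\mathbb E\Delta_SF|\le\sqrt{J\,\mathbb E\|\nabla F\|^2}. \tag{15}$$

(a) Let $r=\angle(v,\theta)$ and $F=\log\sin r$. Then $\|\nabla F\|^2=\cot^2r$ and $\Delta_SF=(d-3)\cot^2r-1$. For $d\ge4$ the singularities are integrable and contribute no boundary term. So $A=\mathbb E\cot^2r$ satisfies $(d-3)A-1\le\sqrt{AJ}$, which gives $A\le2/(d-3)+J/(d-3)^2$.

In particular, the largest eigenvalue $q$ of $\mathbb E\theta\theta^\top$ is at most $\min(1,CQ)$. For a tensor $G$, let $G[\theta]$ be its contraction with $\theta$ in one slot. In Frobenius norm,
$$\mathbb E\|G[\theta]\|^2\le q\|G\|^2. \tag{16}$$

(b) The coefficient of $L_\theta$ on the normalized Hermite polynomial of degree $2k$ in $\xi$ is $\lambda_k=\beta^k(2k-1)!!/\sqrt{(2k)!}\le\beta^k$. The odd coefficients vanish. Hence
$$\int gL_\theta=\int g+\sum_{k\ge1}\lambda_kF_{2k}(\theta),\qquad F_m(\theta)=\langle G_m,\theta^{\otimes m}\rangle,$$
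where the symmetric Hermite coefficient tensors $G_m$ of $g$ satisfy $\|G_m\|\le\|g\|_2$. We have $\|\nabla F_m\|\le m\|G_m[\theta]\|$. Now (b) follows from (16), Minkowski's inequality and $\sum_k2k\beta^k\le C\beta$.

(c) Let $\mathrm{tr}$ contract two slots, so that $\|\mathrm{tr}\,G_m\|\le\sqrt d\,\|G_m\|$. By homogeneity,
$$m(m+d-2)F_m=m(m-1)\langle\mathrm{tr}\,G_m,\theta^{\otimes(m-2)}\rangle-\Delta_SF_m.$$
Apply (15) and (16). For $m=2$ this gives
$$\mathbb EF_2\le\frac{\mathrm{tr}\,G_2}d+\frac{\sqrt{qJ}}d\|g\|_2.$$
For $m\ge4$, apply (16) to $\mathrm{tr}\,G_m$ as well, to get
$$\mathbb EF_m\le\Big(m\sqrt{q/d}+\frac{\sqrt{qJ}}d\Big)\|g\|_2.$$
Both $\sqrt{q/d}$ and $\sqrt{qJ}/d$ are at most $CQ$. Sum over $k$, and use $\lambda_1\mathrm{tr}\,G_2=\frac\beta2\int g(x)(\|x\|^2-d)$. ∎

### A.5 CONTROLLING DATA REUSE

A new query acts on records whose law has been reweighted by $p_\theta$. This weight depends on $\theta$, so Lemma 3(b) does not apply to it. The next lemma lets us replace it by $\bar p$. Its first step follows the passage from log-concavity to entropic independence in Anari et al. [2022].

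**Lemma 4.** *At time $t\wedge\tau$, the quantity*
$$D_\theta=\int L_\theta\Big(p_\theta\log\frac{p_\theta}{\bar p}-p_\theta+\bar p\Big)$$
*satisfies $0\le D_\theta\le C$ and $\mathbb ED_\theta\le CR_t$.*

*Proof.* Fix the transcript. Define $D(\theta,\theta')$ by the same formula, with $p_{\theta'}$ in place of $\bar p$. Let $\theta'$ be an independent draw from the posterior. By convexity, $0\le D_\theta\le\mathbb E_{\theta'}D(\theta,\theta')$.

Take $z=(p_\theta/p_{\theta'})z_\theta$. Bound $\log Z(z)$ from below by (13) at $\theta$, and from above by (11) at $\theta'$:
$$\log Z(z_\theta)+n\int L_\theta p_\theta\log\frac{p_\theta}{p_{\theta'}}\le\log Z(z_{\theta'})+n\int L_\theta p_\theta-n\int L_{\theta'}p_{\theta'}.$$
Rearranging,
$$D(\theta,\theta')\le\frac1n\log\frac{Z(z_{\theta'})}{Z(z_\theta)}+\int(L_\theta-L_{\theta'})p_{\theta'}. \tag{17}$$

For the uniform bound, apply (13) at $\theta'$ with $f=\log(L_\theta/L_{\theta'})$. Then (17) gives
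$$D(\theta,\theta')\le\int p_{\theta'}\Big(L_{\theta'}\log\frac{L_{\theta'}}{L_\theta}-L_{\theta'}+L_\theta\Big)\le\int p_{\theta'}\frac{(L_{\theta'}-L_\theta)^2}{L_\theta}\le C\|p_{\theta'}\|_2.$$
Averaging over $\theta'$ and using (10) shows that $D_\theta\le C$.

For the mean, average (17) over $\theta$, $\theta'$ and the transcript. Given the transcript, the logarithm has mean zero by symmetry. Optional stopping gives $\mathbb E[\ell(x)\mid\theta]=1$, so $\mathbb E\int L_{\theta'}p_{\theta'}=1$ and $\mathbb E\bar p(x)=1$. Thus
$$\mathbb ED_\theta\le\mathbb E\int L_\theta\bar p-1.$$
Apply Lemma 3(c) to the posterior, with $g=\bar p$. Its first term has expectation one, because $\mathbb E\bar p(x)=1$. By (10) and (14), its second term has expectation at most $CR_t$. ∎

### A.6 PROOF OF THEOREM 1

We show that, for $1\le t\le T$,
$$R_t\le R_{t-1}+\Gamma_t\min(1,R_{t-1}),\qquad\Gamma_t=C\beta^2n^2\rho_t/d^2. \tag{18}$$

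**The increment.** Define the $\mathcal G_{t-1}$-measurable kernel
$$H=\mathbf 1\{\tau>t-1\}\;\mathbb E_{\text{coins of step }t}\Big[\frac1{1-K_t}-\frac1{1-K_{t-1}}\Big].$$
The bracket equals $\sum_{j\ge1}(K_t^j-K_{t-1}^j)$, with pointwise powers. It is positive semidefinite by the Schur product theorem. By (6), $H(x,x)\le4\rho_t$. So $H(x,y)=\langle\Psi(x),\Psi(y)\rangle$ for a map $\Psi$ into a separable Hilbert space, with $\|\Psi(x)\|^2\le4\rho_t$.

Given $\mathcal F_{t-1}$ and the coins of step $t$, the martingale (8) shows that $\ell_t(x)\ell_t(y)$ has mean $\ell_{t-1}(x,y)/(1-K_t(x,y))$. Stopping during step $t$ can only decrease $\mathbb E\|\Xi\|^2$. Therefore, with $p_\theta$ taken at time $(t-1)\wedge\tau$,
$$\mathbb E\|\Xi_{t\wedge\tau}\|^2-\mathbb E\|\Xi_{(t-1)\wedge\tau}\|^2\le\mathbb E\iint\langle\sigma_\theta(x),\sigma_\theta(y)\rangle H(x,y)\,p_\theta(x,y)\le\mathbb E\Big\|\int(\sigma_\theta\otimes\Psi)\,p_\theta\Big\|^2.$$
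The last step applies (12) to each coordinate of $\sigma_\theta\otimes\Psi$. Split the last integral as $V_1+V_2$, according to $p_\theta=\bar p+(p_\theta-\bar p)$.

**The term $V_1$.** The function $\Psi\bar p$ is determined by the transcript. Apply Lemma 3(b) to each of its coordinates. By (10) and (14),
$$\mathbb E\|V_1\|^2\le C\beta^2\rho_t\min(1,R_{t-1}).$$

**The term $V_2$.** We may assume $\rho_t>0$. Fix the transcript and $\theta$, and let $A$ be an operator of unit Hilbert–Schmidt norm. Then
$$\langle A,V_2\rangle=2\beta'\sqrt{\rho_t}\int fL_\theta(p_\theta-\bar p),\qquad f(x)=\frac{\xi\,\langle Ax^\perp,\Psi(x)\rangle}{2\sqrt{\rho_t}}.$$
We have $|f|\le(\xi^2+\|Ax^\perp\|^2)/2$, a nonnegative quadratic form of trace at most one. Hence $e^{|f|/5}L_\theta^2\le e^{x^\top Sx}$ for some $S\succeq0$ of trace at most $2/5$, and $\int e^{x^\top Sx}\le\sqrt5$. Cauchy–Schwarz and (10) give $\int e^{|f|/10}L_\theta\bar p\le C$.

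Use the inequality $sr\le r\log r-r+e^s$ with $r=p_\theta/\bar p$ and $s=\lambda f$. For $0<\lambda\le1/10$, it gives
$$\lambda\int fL_\theta(p_\theta-\bar p)\le D_\theta+\int(e^{\lambda f}-1-\lambda f)L_\theta\bar p\le D_\theta+C\lambda^2.$$
Since $D_\theta\le C$, we may take $\lambda=c\sqrt{D_\theta}$. The supremum over $A$ then yields $\|V_2\|^2\le C\beta^2\rho_tD_\theta$. By Lemma 4,
$$\mathbb E\|V_2\|^2\le C\beta^2\rho_t\min(1,R_{t-1}).$$
This proves (18).

**Conclusion.** Include the randomness of the output among the coins of step $T$. Let $v$ be the output if $\tau=T$, and a fixed vector otherwise. Then $v$ is $\mathcal G_\tau$-measurable. By Lemma 2 and (9), it has error at most $\alpha$ with probability at least $c_1/2$. On that event, $\cot^2\angle(v,\theta)\ge1/(2\alpha)$. Lemma 3(a) and (14) now give $R_T\ge c/\alpha$.

Let $\Gamma=\sum_t\Gamma_t\le C\beta^2n^2\rho/d^2$. Iterating (18) from $R_0=1/d$ gives both
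$$\frac c\alpha\le\frac1d+\Gamma\qquad\text{and}\qquad cd\le\prod_t(1+\Gamma_t)\le\Big(1+\frac\Gamma T\Big)^T\le e^\Gamma.$$
For $d\ge d_0$, these imply (4) and the second term of (3).

For the first term, condition on all $n$ original records. The posterior has expected Fisher information $n\beta'^2(1+\beta)(d-1)\le n\beta^2d$. Lemma 3(a) gives $c/\alpha\le1/d+n\beta^2/d$, as required. ∎

## B PROOFS FOR ALGORITHM 1

### B.1 PROOF OF THEOREM 2

Step $t$ is a function of (1) with $\phi_t=0$ and $\psi_t=4\sqrt d\,g_{v_{t-1}}/(\beta s_t)$. Thus $b_t=16\kappa d/(\beta s_t)$. Since $\sum_ts_t^{-2}\le C(\log d+1/\alpha)$, the budget is at most $\rho$. Replacing one record changes the $t$-th average by at most $2b_t/n$. Composition gives $2\rho$-zCDP. ∎

### B.2 PROOF OF THEOREM 3

We have $1/\alpha\le n\le e^d$, so $T\le Cd$. By Gaussian concentration, with probability at least $1-ne^{-3d}-Te^{-d/2}\ge0.99$, all records satisfy $\|x_i\|\le4\sqrt d$ and all noises satisfy $\|\zeta_t\|\le2s_t$. We may therefore drop the indicator from $g_v$. Write the update as $v_t'=F(v_{t-1})+\zeta_t$, and note that $F(0)=0$.

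**The mean update.** Let $s=\|v\|^2$ and $m=\langle v,\theta\rangle$. Gaussian integration by parts gives $\mathbb Eg_v=w(s+\beta m^2)(v+\beta m\theta)$. Hence
$$\mathbb EF(v)=4w(s+\beta m^2)\,m\theta+4m^2\Big(\int_0^1w'(s+u\beta m^2)\,du\Big)v.$$
As $\kappa\to\infty$, $w\to1$ in $C^2[0,2]$. Fix an absolute $\kappa$ such that, on the unit ball, $\mathbb EF(v)-4m\theta$ is $\eta$-Lipschitz and the coefficient of $v$ above is at most $\eta$ in absolute value.

**Uniform concentration.** Let $P_n$ be the empirical distribution. We claim that
$$\mathbb E\sup_{\|u\|=1,\;v}\Big|(P_n-P_\theta)\big[\langle x,u\rangle^2\,\mathbf 1\{|\langle x,v\rangle|\le\kappa\}\big]\Big|\le C\sqrt{d/n}. \tag{19}$$

We use a standard bound [Giné and Guillou, 2001, Proposition 2.1]. For a class of sets of VC dimension at most $V$, each of probability at most $\varsigma^2\le1$, the expected uniform deviation is at most
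$$C\Big(\varsigma\sqrt{V\log(e/\varsigma)/n}+V\log(e/\varsigma)/n\Big).$$
Apply it to the sets $\{\langle x,u\rangle^2>r,\ |\langle x,v\rangle|\le\kappa\}$, with $V\le Cd$ and $\varsigma^2=e^{-r/3}$. Integrate over $0\le r\le r_0=3\log(n/d)$. The result is at most $C(\sqrt{d/n}+(1+r_0)^2d/n)\le C\sqrt{d/n}$. This proves (19) with $\langle x,u\rangle^2$ truncated at $r_0$.

The remainder lies between $0$ and $\langle x,u\rangle^2-\min(\langle x,u\rangle^2,r_0)$. This upper bound has mean at most $3e^{-r_0/3}=3d/n$. Its uniform deviation has expectation at most $C\sqrt{d/n}$, by the truncated case with $v=0$ and the usual operator norm bound for a Gaussian sample covariance. This proves (19).

The supremum in (19) bounds the derivative of $v\mapsto(P_n-P_\theta)g_v$ along segments. By Markov's inequality and $n\ge Cd/(\beta^2\alpha)$, the map $F-\mathbb EF$ is $\eta\sqrt\alpha$-Lipschitz with probability at least $0.99$. On this event, on the unit ball,
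$$F(v)-4\langle v,\theta\rangle\theta\ \text{ is }2\eta\text{-Lipschitz},\qquad\|F(v)^\perp\|\le\eta\|v^\perp\|+\eta\sqrt\alpha. \tag{20}$$

**The orthogonal part.** By (20), $\|v_t^\perp\|\le\|v_t'^\perp\|\le\eta\|v_{t-1}^\perp\|+\eta\sqrt\alpha+2s_t$. This is always at most $4\eta$. Since $s_{t-1}\le2s_t$, induction also gives $\|v_t^\perp\|\le4s_t+2\eta\sqrt\alpha$. Hence $\|v_T^\perp\|\le6\eta\sqrt\alpha$.

Let $m_t=\langle v_t,\theta\rangle$. If $|m_{t-1}|\ge1/4$, then $|\langle v_t',\theta\rangle|\ge1-4\eta$, and so $|m_t|\ge1/4$. It remains to show that this level is reached by time $T_1$.

**Escape.** We use the two-trajectory argument of Jin et al. [2017]. Fix data satisfying (20), and fix all the noise except $\omega=\langle\zeta_1,\theta\rangle$. Call $\omega$ *bad* if the noise bounds hold and $|m_t|<1/4$ for all $t\le T_1$. For bad $\omega$ we have $\|v_t\|<1$ at these times, so line 4 has no effect.

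Take two bad values $\omega,\omega'$, and let $\Delta_t$ be the difference of their trajectories. Then $\Delta_1=(\omega-\omega')\theta$. By (20) and induction, for $2\le t\le T_1$,
$$\|\Delta_t^\perp\|\le|\langle\Delta_t,\theta\rangle|,\qquad|\langle\Delta_t,\theta\rangle|\ge3|\langle\Delta_{t-1},\theta\rangle|.$$
Thus $|\omega-\omega'|\le3^{1-T_1}$. The density of $\omega$ is at most $\sqrt d/\eta$, so $\omega$ is bad with probability at most $3^{1-T_1}\sqrt d/\eta\le0.01$.

With probability at least $0.97$, we therefore have $|m_T|\ge1/4$ and $\sin\angle(v_T,\theta)\le24\eta\sqrt\alpha\le\sqrt\alpha$. ∎
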